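# Quasi-Monte Carlo Accuracy from Hamiltonian Monte Carlo with Asymmetrical Momenta

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh, Lu and Nowicki extended Hamiltonian Monte Carlo (HMC) to asymmetrical momentum distributions, and alternated the direction of the motion (AD-HMC) to recover reversibility. We ask whether an asymmetrical momentum can reach an accuracy that no symmetric momentum reaches at any integration time. It can, by an unbounded factor. Although the momentum is redrawn independently in every iteration, exact HMC can be made arbitrarily close to a deterministic rotation of the quantiles of a linear statistic. This holds for a broad class of smooth, possibly multimodal targets in any dimension. After $n$ iterations, the mean integrated squared error of the empirical distribution function of that statistic has infimum $1/(6n^2)$, the error of $n^2$ independent samples. With symmetric momenta the error is at least $1/(16n)$, and for AD-HMC its infimum is $1/(6n)$. For Gaussian targets all coordinates can be rotated at once, and the asymptotic variance of every bounded observable has infimum zero. The key step is a $C^1$-small change of the kinetic energy that locks the phases of most orbits.

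## 1. Introduction

Hamiltonian Monte Carlo (Duane et al., 1987) produces samples from a target density $\mathfrak f\propto e^{-U}$ on $\mathbb R^d$ with the help of a momentum density $\mathfrak g\propto e^{-V}$. From the current position $q$ it draws $p\sim\mathfrak g$, solves

$$\dot Q=\nabla V(P),\qquad \dot P=-\nabla U(Q),\qquad (Q_0,P_0)=(q,p),\tag{1}$$

and moves to $Q_T$. The density $\mathfrak g$ is nearly always taken to be even, which makes the chain reversible. Ghosh, Lu and Nowicki (2021) removed this restriction and proposed Gaussian mixtures, adapted to the target, as momenta. To restore self-adjointness they introduced Alternating Direction HMC (AD-HMC), in which each forward motion is followed by a backward motion with a fresh momentum.

Their work suggests a basic question. *Suppose that $\mathfrak g$ and $T$ are chosen as well as possible. How accurate can HMC be, does asymmetry contribute anything, and does that contribution survive alternation?*

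Earlier work on the choice of kinetic energy concerns symmetric momenta. Livingstone et al. (2019) study stability and geometric ergodicity. The closest result to ours is by Zhang et al. (2016), for univariate targets and an idealized sampler with $V=|p|^{1/a}$. They show that the lag-one autocorrelation vanishes as $a\to\infty$ and, under further assumptions, that the effective sample size of $n$ iterations tends to $n$. Antithetic trajectories can exceed $n$ for particular observables; see Pakman (2023).

Outside HMC, Murray and Elliott (2012) and Neklyudov et al. (2021) use the deterministic shift $F(x)\mapsto F(x)+\alpha \pmod 1$ of a distribution function $F$. Such shifts have quasi-Monte Carlo accuracy. They appear far removed from HMC, which injects fresh noise at every step and whose kinetic energy cannot depend on the position.

**Contributions.** Theorem 1 shows that these shifts are nevertheless limits of plain HMC, even with finite Gaussian mixtures as momenta. Theorem 2 applies this to the estimation of a marginal distribution function from $n$ iterations, with the following outcome.

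| Algorithm | Infimum of the error | Equivalent independent samples |
|---|---|---|
| HMC, any momentum | $1/(6n^2)$ | $n^2$ |
| HMC, symmetric momentum | at least $1/(16n)$ | at most $8n/3$ |
| AD-HMC, any momentum | $1/(6n)$ | $n$ |

The first line is optimal among all random sequences with the correct marginals. Theorem 3 shows that the gain does not depend on tuning the momentum to $n$: a fixed momentum gives arbitrarily small asymptotic variance. For Gaussian targets, and for linear images of products, this applies to all bounded observables.

These are statements about exact dynamics, and they count iterations rather than gradient evaluations. The momenta depend on the target, and we do not propose them as a practical algorithm.

The main new tool is the phase-locking Lemma 4. It builds on the classical recovery of a potential from its period function (Landau and Lifshitz, 1976, §12). Its use of a small perturbation acting over a long time is in the spirit of Anosov and Katok (1970). The extension to higher dimensions is an averaging argument of the type introduced by Anosov (1960). The lower bound for symmetric momenta uses the spectral obstruction familiar for reversible chains (Frigessi et al., 1992; Neal and Rosenthal, 2025).

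Sec. 2 fixes the setting. Sec. 3 contains the approximation theorem, Sec. 4 derives the accuracy results, and Sec. 5 concludes.

## 2. Preliminaries

We use two assumptions on the target probability density.

- **A1.** $\mathfrak f$ is positive and smooth, and its partial derivatives of all orders are Lebesgue integrable.
- **A2.** $\ell_1,\dots,\ell_s$ are linearly independent linear forms on $\mathbb R^d$ that are independent as random variables under $\mathfrak f$. The density of each has finitely many critical points, all nondegenerate.

By Sobolev embedding, A1 implies that $\mathfrak f$ vanishes at infinity. It gives $\nabla U\in L^1(\mathfrak f)$, and it is inherited by marginals and by invertible linear images.

For $s=1$ the independence requirement is empty. Then A2 holds in every direction for strongly log-concave targets satisfying A1, and for Student targets. It also holds for any finite Gaussian mixture whose projection has no degenerate critical point. For a Gaussian target one can take $s=d$.

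### 2.1. HMC as an Operator

A momentum density $\mathfrak g\ge0$ is *admissible* if it is smooth and vanishes at infinity. Equation (1) is considered on $\mathbb R^d\times\{\mathfrak g>0\}$. The sets $\{\mathfrak f(q)\mathfrak g(p)\ge c\}$ are compact for $c>0$, so the flow $\mathcal R_t=(Q_t,P_t)$ exists for all times. It preserves $\mu=\mathfrak f\otimes\mathfrak g$. The transition operator

$$\mathcal T_{\mathfrak g,T}\,\phi(q)=\int\phi(Q_T(q,p))\,\mathfrak g(p)\,dp$$

is a contraction of $L^2=L^2(\mathfrak f)$, whose norm we write $\|\cdot\|$. All chains are started from $\mathfrak f$. Three facts follow from (1) and the invariance of $\mu$.

- Translating $\mathfrak g$ does not change $\mathcal T_{\mathfrak g,T}$.
- For $T>0$, the pair $(\mathfrak g,T)$ gives the same operator as $(T^d\mathfrak g(T\,\cdot),1)$.
- The adjoint is $\mathcal T_{\mathfrak g,T}^\dagger=\mathcal T_{\mathfrak g,-T}=\mathcal T_{\mathfrak g(-\cdot),T}$.

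In particular, symmetric momenta give self-adjoint operators. The transition operator of AD-HMC is $\mathcal T\mathcal T^\dagger$.

### 2.2. Limits of HMC Operators

Let $\mathcal C(\mathfrak f)$ be the closure of the set of all $\mathcal T_{\mathfrak g,T}$ in the strong operator topology, which is metrizable on contractions of $L^2$. Call $\mathcal T_{\mathfrak g,1}$ *elementary* if $\mathfrak g$ has compact support.

**Lemma 1.** *Let $\mathfrak g_j,\mathfrak g$ be admissible, with $\mathfrak g_j\to\mathfrak g$ in $C^1_{\rm loc}(\{\mathfrak g>0\})$. Then $\mu_j\to\mu$ in total variation. The flows converge at each point of $\mathbb R^d\times\{\mathfrak g>0\}$, locally uniformly in time, and $\mathcal T_{\mathfrak g_j,T}\to\mathcal T_{\mathfrak g,T}$ strongly.*

*Proof.* Dominated convergence gives $\int(\mathfrak g-\mathfrak g_j)_+\to0$. The second claim is Gronwall's inequality in a compact neighbourhood of the limiting orbit. The third follows for bounded continuous $\phi$, and then for all $\phi\in L^2$ by density. ∎

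**Lemma 2.** *Finite convex combinations of elementary operators are elementary, and countable ones are HMC operators with an admissible momentum. The set $\mathcal C(\mathfrak f)$ is convex. Each of its members is a limit of elementary operators, and also of operators $\mathcal T_{\mathfrak g,1}$ with $\mathfrak g$ a finite Gaussian mixture.*

*Proof.* Translate the momentum densities so that their supports are disjoint and locally finite, and form their mixture. An orbit never leaves its component, and there $V$ has changed only by a constant. So the operator of the mixture is the corresponding convex combination. In the countable case, split the $j$th component into enough translated copies to make its height at most $1/j$. The mixture then vanishes at infinity.

Smooth cutoffs and Lemma 1 show that elementary operators are dense in $\mathcal C(\mathfrak f)$, which is therefore convex. Finally, a density in $C_c^\infty$ is a $C^1$ limit of finite Gaussian mixtures: convolve it with a narrow Gaussian and take Riemann sums. Lemma 1 applies again. ∎

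## 3. Rotations as Limits of HMC

Let $F_i$ be the distribution function of $\ell_i(q)$, and put

$$\Theta(q)=\big(F_1(\ell_1(q)),\dots,F_s(\ell_s(q))\big)\in\mathbb T^s=(\mathbb R/\mathbb Z)^s .$$

Under A2, $\Theta$ is uniformly distributed. For $\phi\in L^2$, define $\bar\phi$ by $\bar\phi(\Theta)=\mathbb E_{\mathfrak f}[\phi\mid\Theta]$. For a probability measure $\nu$ on $\mathbb T^s$, let

$$\mathcal K_\nu\phi(q)=\int\bar\phi(\Theta(q)+\alpha)\,\nu(d\alpha).$$

This kernel adds a $\nu$-distributed increment to $\Theta$ and redraws the remaining $d-s$ coordinates from their conditional law. We write $\mathcal K_\alpha$ when $\nu=\delta_\alpha$. For $s=d$, $\mathcal K_\alpha$ is deterministic. For uniform $\nu$, $\mathcal K_\nu$ is the independent sampler $\Pi$.

**Theorem 1.** *Under A1 and A2, $\mathcal K_\nu\in\mathcal C(\mathfrak f)$ for every $\nu$. In particular, $\mathcal K_\nu$ is a strong limit of HMC operators with $T=1$ and finite Gaussian mixtures as momenta.*

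*Proof.* The map $\alpha\mapsto\mathcal K_\alpha$ is strongly continuous, so by Lemma 2 it suffices to treat $\nu=\delta_\alpha$. Linear changes of variables $(q,p)\mapsto(Aq,A^{-\top}p)$ carry HMC to HMC. We may therefore assume that the $\ell_i$ are the last $s$ coordinates.

Proposition 1 below proves the claim for each of these one-dimensional marginals. After normalizing each integration time to $1$, the product of the momenta proves it for their joint marginal, which is a product. Proposition 2, applied $d-s$ times, restores the other coordinates. ∎

### 3.1. Logarithmic Kinetic Energy

In this subsection and the next, $d=1$. The density $\mathfrak f$ is smooth, positive and vanishes at infinity, and $F$ is its distribution function. We write $\mathfrak f=c\,e^{-U}$ with $\min U=0$.

Fix a smooth function $W$ such that

$$W(p)=p^2\ \ (p\le\tfrac12),\qquad W'(p)>0\ \ (p>0),\qquad W(p)=\log p\ \ (p\ge e).$$

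Fix also a smooth nondecreasing $\gamma$ with $\gamma(x)=0$ for $x\le0$ and $\gamma(x)=x$ for $x\ge1$. Put

$$W_N(p)=W(p)+\gamma(p-e^N),\qquad \mathfrak g_N\propto e^{-W_N},\qquad H=U+W_N,\qquad J_N=[\sqrt N,N].$$

We have $\int e^{-W_N}=N+O(1)$, and under $\mathfrak g_N$ the variable $\log p$ has constant density on $[1,N]$. Hence $\mu_N=\mathfrak f\otimes\mathfrak g_N$ satisfies

$$\mu_N(p\ge e,\ H\in J_N)\to1\qquad(N\to\infty).\tag{2}$$

On this event $\dot q=1/p=e^{U(q)-H}$, so

$$\frac{d}{dt}F(q)=c\,e^{-H}.\tag{3}$$

Thus the quantile moves in one direction, at a speed that is constant along the orbit.

**Lemma 3.** *(a) Let $\mathcal I_N$ be the invariant $\sigma$-field of the flow. For $\phi\in L^1(\mathfrak f)$,*

$$\mathbb E_{\mu_N}\big|\,\mathbb E[\phi(q)\mid\mathcal I_N]-\mathbb E_{\mathfrak f}\phi\,\big|\to0 .$$

*(b) Suppose that $U$ has finitely many critical points. For large $N$, each level $\{H=E\}$ with $E\in J_N$ is a single periodic orbit, with a smooth period $\tau(E)$. For every $\alpha\in[0,1)$,*

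$$F(Q_{\alpha\tau(H)})-F(q)-\alpha\to0\quad\text{in }\mathbb T,\text{ in }\mu_N\text{-probability}.$$

*Proof.* (a) By density, assume that $\phi$ is bounded, centred and supported in $[-R,R]$. For large $N$ and $E\in J_N$, the set $\{H=E,\ p\ge e,\ |q|\le R\}$ is the whole graph $p=e^{E-U(q)}$ over $[-R,R]$. This graph is an orbit segment, and along it

$$\int\phi\,dt=e^E\int\phi\, e^{-U}dq=0.$$

So the time averages of $\phi(q)\mathbf 1\{p\ge e,H\in J_N\}$ tend to zero on every orbit. By (2), this function differs from $\phi(q)$ by $o(1)$ in $L^1(\mu_N)$. Birkhoff's theorem gives the claim.

(b) Let $\sqrt N-1$ exceed all critical values of $U$, and let $E\in J_N$. Then $\{U\le E\}$ is an interval, and $\{H=E\}$ is a closed curve without equilibria. Its arc $\{p\ge e\}$ lies over the interval $[a,b]=\{U\le E-1\}$. The mass $m=F(b)-F(a)$ tends to $1$, uniformly in $E\in J_N$.

Let $\lambda(E)$ be the fraction of the period spent on this arc. Let $\vartheta\in[0,1)$ be the time since the orbit last entered the arc, divided by $\tau(E)$. By (3), on the arc we have $F(q)=F(a)+m\vartheta/\lambda$ with $\vartheta\le\lambda$. Therefore

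$$|F(q)-\vartheta|\le2(1-m)+(1-\lambda).$$

Given $H$, the angle $\vartheta$ is uniform, so $\mathbb E[1-\lambda(H);H\in J_N]\le\mu_N(p<e)\to0$. Hence $F(q)-\vartheta\to0$ in probability. The map $\mathcal R_{\alpha\tau(H)}$ preserves $\mu_N$ on $\{H\in J_N\}$ and adds $\alpha$ to $\vartheta$, which proves (b). ∎

### 3.2. Phase Locking

The time $\alpha\tau(H)$ in Lemma 3 varies over many orders of magnitude, whereas HMC must use one time for all orbits. The next lemma removes this obstacle.

**Lemma 4 (Phase locking).** *Suppose that $U$ has finitely many critical points, all nondegenerate. Fix a large $N$, $\alpha\in[0,1)$ and $\varepsilon>0$. There are times $T_j>0$ and smooth kinetic energies $\widetilde W_j$, with admissible densities, such that:*

1. *$\widetilde W_j\to W_N$ in $C^1_{\rm loc}$, and $\int e^{-\widetilde W_j}\to\int e^{-W_N}$;*
2. *each level $\{U+\widetilde W_j=E\}$ with $E\in J_N$ is a single periodic orbit, and the periods $\widetilde\tau_j$ converge to $\tau$ uniformly on $J_N$;*
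3. *$T_j/\widetilde\tau_j(E)\in\alpha+\mathbb Z$ for all $E\in J_N$ outside a set of Lebesgue measure at most $\varepsilon$.*

*Proof.* Write $J_N=[E_1,E_2]$. Constants may depend on $U$, $N$ and $\varepsilon$. We show that prescribing the period costs only half a derivative, and then replace $\tau$ by a fine staircase.

*Step 1: a lower bound for the partition function.* Let $\chi\in C_c^\infty(\mathbb R)$ equal $1$ on $\{U\le E_2\}$, and put $Z(z)=\int\chi e^{-zU}dq$. We claim that there are $\beta\geq1$ and $c_0>0$ with

$$|Z(z)|\ge c_0|z|^{-1/2}\qquad(\operatorname{Re}z\ge\beta).\tag{4}$$

Split the integral by a partition of unity. Near each global minimizer, the Morse lemma gives a contribution $\int a(x)e^{-zx^2}dx$ with $a\in C_c^\infty$ and $a(0)>0$. If $a(x)=\int\check a(k)e^{ikx}dk$, this contribution equals

$$\sqrt{\pi/z}\int\check a(k)e^{-k^2/(4z)}dk=\sqrt{\pi/z}\,\big(a(0)+O(|z|^{-1})\big),$$

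uniformly for $\operatorname{Re}z>0$.

The other pieces are supported where $U\ge2u$ for some $u>0$, on compact intervals where $U'$ or $U''$ does not vanish. Write $z=\sigma+i\xi$ with $\sigma\ge1$, and absorb $e^{-\sigma U}$ into the amplitude. The amplitude then has $C^1$ norm $O(\sigma e^{-2u\sigma})$. On such intervals,

$$\Big|\int b\,e^{-i\xi U}dq\Big|\le C\|b\|_{C^1}(1+|\xi|)^{-1/2},$$

by integration by parts or by van der Corput's lemma (Stein, 1993, Ch. VIII). So these pieces are $O(e^{-u\sigma}|z|^{-1/2})$, and (4) holds for large $\beta$.

*Step 2: prescribing the period.* For real $\zeta\in C_c^\infty((E_1,E_2))$, put

$$\hat\zeta(z)=\int e^{-zE}\zeta(E)\,dE,\qquad [\zeta]=\int(1+|\xi|)^{1/2}|\hat\zeta(\beta+i\xi)|\,d\xi,$$

and define

$$r(v)=\frac1{2\pi}\int e^{(\beta+i\xi)v}\,\frac{\hat\zeta(\beta+i\xi)}{Z(\beta+i\xi)}\,d\xi .$$

For every $k$ we have $|\hat\zeta(z)|\le C_{k,\zeta}\,e^{-E_1\operatorname{Re}z}|z|^{-k}$ on $\operatorname{Re}z\ge\beta$. Together with (4), this shows that the real function $r$ is smooth. Moving the line of integration to the right shows that $r(v)=0$ for $v\le E_1$. By (4) and Fubini's theorem,

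$$\sup|\zeta|+\sup_{v\le E_2+1}|r(v)|\le C[\zeta],\qquad \int r(E-U(q))\,dq=\zeta(E)\quad(E\le E_2).\tag{5}$$

The cutoff $\chi$ has been omitted in the last integral because it equals $1$ wherever the integrand is nonzero.

Let $p_-(v)<0<p_+(v)$ be the solutions of $W_N(p)=v$. Take a smooth $\omega$ equal to $1$ on $(-\infty,E_2]$ and to $0$ on $[E_2+1,\infty)$, and set

$$\widetilde p_+(v)=p_+(v)+\int_0^v\omega r .$$

The derivative $p_+'$ is bounded away from zero on $[E_1,E_2+1]$. So for small $[\zeta]$, the functions $p_-$ and $\widetilde p_+$ are the inverse branches of a smooth kinetic energy $\widetilde W$. It agrees with $W_N$ for $p\le p_+(E_1)$, is a translate of $W_N$ for large $p$, and has $0$ as its only critical point. By (5), the convergences in item 1 hold as $[\zeta]\to0$.

The period is the derivative in $E$ of the enclosed area, which is

$$\int_{U<E}(\widetilde p_+-p_-)(E-U(q))\,dq.$$

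By (5), the new period is therefore *exactly* $\widetilde\tau=\tau+\zeta$ on $J_N$.

*Step 3: a staircase.* Fix a small $\varepsilon'>0$. Let $\kappa\in C_c^\infty((E_1,E_2))$ equal $1$ on $J'=[E_1+\varepsilon',E_2-\varepsilon']$. Let $\psi$ be smooth and $1$-periodic, with $\psi(x)=x$ for $|x|\le(1-\varepsilon')/2$. For small $\eta>0$, put

$$\zeta_\eta(E)=\kappa(E)\big(\tau(E-\eta\psi(E/\eta))-\tau(E)\big).$$

Then $\tau+\zeta_\eta$ equals the constant $\tau(k\eta)$ on each interval

$$I_k=\{|E-k\eta|\le(1-\varepsilon')\eta/2\}$$

that is contained in $J'$. For small $\varepsilon'$ and all small $\eta$, these finitely many intervals cover $J_N$ up to measure $\varepsilon$.

We can write $\zeta_\eta(E)=\eta\, G_\eta(E,E/\eta)$, where

$$G_\eta(E,x)=-\kappa(E)\psi(x)\int_0^1\tau'(E-t\eta\psi(x))\,dt .$$

This function is periodic in $x$ and has fixed compact support in $E$. All its derivatives are bounded uniformly in $\eta$. Its Fourier coefficients $G_{\eta,m}(E)$ in $x$ therefore satisfy

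$$|\hat G_{\eta,m}(\beta+i\xi)|\le C(1+|m|)^{-2}(1+|\xi|)^{-2}.$$

Consequently

$$[\zeta_\eta]\le C\eta\sum_{m\in\mathbb Z}\frac1{(1+|m|)^2}\int\frac{(1+|\xi|+2\pi|m|/\eta)^{1/2}}{(1+|\xi|)^2}\,d\xi\le C\sqrt\eta .$$

*Step 4: the integration time.* Fix $\eta$. Choose functions $b_k\in C_c^\infty((E_1,E_2))$ with disjoint supports and $b_k=1$ on $I_k$. For large $T$, let $n_k=\lfloor T/\tau(k\eta)\rfloor$ and

$$\zeta=\zeta_\eta+\sum_k\Big(\frac{T}{n_k+\alpha}-\tau(k\eta)\Big)b_k .$$

The coefficients of this finite sum tend to zero as $T\to\infty$. So we can choose $T$ with $[\zeta]\le(C+1)\sqrt\eta$. Step 2 gives a kinetic energy with $T/\widetilde\tau=n_k+\alpha$ on each $I_k$. Letting $\eta\to0$ along a sequence proves the lemma. ∎

**Proposition 1.** *Under A1 and A2 with $d=s=1$, we have $\mathcal K_\alpha\in\mathcal C(\mathfrak f)$ for every $\alpha$.*

*Proof.* Apply Lemma 4, and mark the perturbed objects with a tilde. On $J_N$, the law of $\widetilde H_j$ has density proportional to $\widetilde\tau_j(E)e^{-E}$. For large $j$ this density is bounded by a constant $C_N$ that does not depend on $\varepsilon$. So on $\{\widetilde H_j\in J_N\}$, outside an event of probability at most $C_N\varepsilon$,

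$$\widetilde{\mathcal R}^{\,j}_{T_j}=\widetilde{\mathcal R}^{\,j}_{\alpha\widetilde\tau_j(\widetilde H_j)} .$$

By Lemma 1, the right side converges pointwise to $\mathcal R_{\alpha\tau(H)}$ on $\{H\in\operatorname{int}J_N\}$, and $\widetilde\mu_j\to\mu_N$ in total variation.

Now let $j\to\infty$, then $\varepsilon\to0$, then $N\to\infty$. By (2) and Lemma 3(b), we obtain a sequence of HMC transitions for which $F(Q_T)-F(q)-\alpha\to0$ in $\mathbb T$, in probability. Their operators converge to $\mathcal K_\alpha$ on the dense set $\{\bar\phi\circ F:\bar\phi\in C(\mathbb T)\}$, and hence strongly. ∎

### 3.3. Additional Coordinates

Write $q=(x,y)\in\mathbb R\times\mathbb R^{d-1}$. Let $\bar{\mathfrak f}=e^{-\bar U}$ be the density of $y$, and let $\mathcal E\phi(y)=\mathbb E_{\mathfrak f}[\phi\mid y]$.

**Proposition 2.** *Under A1, if $\bar{\mathcal K}\in\mathcal C(\bar{\mathfrak f})$, then $\bar{\mathcal K}\mathcal E\in\mathcal C(\mathfrak f)$.*

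*Proof.* It suffices to treat $\bar{\mathcal K}=\mathcal T_{\bar{\mathfrak g},1}$. Denote its kinetic energy by $\bar V$ and its position map by $\bar Q_1$. On $\mathbb R^d$ use the momentum $(\delta p,w)$, where $p\sim\mathfrak g_N$ and $w\sim\bar{\mathfrak g}$ are independent, and call its density $\mathfrak g$. The motion is

$$\delta\dot x=W_N'(p),\quad \delta\dot p=-\partial_xU,\quad \dot y=\nabla\bar V(w),\quad \dot w=-\nabla\bar U(y)-b(x,y).$$

Here $b=\nabla_yU-\nabla\bar U$. By A1, $b\in L^1(\mathfrak f)$ and $\mathcal Eb=0$. The stationary law of $(x,y,p,w)$ does not depend on $\delta$.

Let $h=\delta S$. For $\phi\in L^1(\mathfrak f)$, put $A\phi=h^{-1}\int_0^h\phi(q_t)\,dt$. All limits below are iterated upper limits: first $\delta\to0$, then $S\to\infty$, then $N\to\infty$. We claim that

$$\mathbb E|A\phi-\mathcal E\phi(y_0)|\to0.\tag{6}$$

By stationarity the left side is at most $2\|\phi\|_{L^1}$, so we may assume $\phi\in C_c$. In the time $t/\delta$, the motion converges as $\delta\to0$ to the one-dimensional flow of Sec. 3.1 for the conditional density $\mathfrak f(\cdot\mid y_0)$, with $y_0$ frozen. As $S\to\infty$, the ergodic theorem turns the time average into a conditional expectation given the invariant $\sigma$-field. Lemma 3(a), for almost every $y_0$, and dominated convergence now give (6).

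Cut $[0,1]$ into blocks of length $h$ and one incomplete block. By stationarity, for every $M>0$,

$$\mathbb E\sup_{t\le1}\Big|\int_0^tb(q_u)\,du\Big|\le\mathbb E|Ab|+Mh+\mathbb E_{\mathfrak f}\big[|b|;|b|>M\big].$$

So the left side tends to zero, by (6). The law of $(y_0,w_0)$ is fixed. Gronwall's inequality on compact energy sublevel sets of the marginal system then gives $y_1-\bar Q_1(y_0,w_0)\to0$ in probability.

By Lemma 2 and strong continuity in time, the operator $\mathcal M=h^{-1}\int_0^h\mathcal T_{\mathfrak g,1+t}\,dt$ belongs to $\mathcal C(\mathfrak f)$. For bounded $\phi$ we have $\mathcal M\phi=\mathbb E[(A\phi)\circ\mathcal R_1\mid q_0]$. Hence

$$\|\mathcal M\phi-\bar{\mathcal K}\mathcal E\phi\|_{L^1}\le\mathbb E|A\phi-\mathcal E\phi(y_0)|+\mathbb E|\mathcal E\phi(y_1)-\mathcal E\phi(\bar Q_1)|.$$

The first term tends to zero by (6). So does the second, since $y_1$ and $\bar Q_1$ both have law $\bar{\mathfrak f}$ and $\mathcal E\phi$ can be approximated in $L^1(\bar{\mathfrak f})$ by functions in $C_c$. Boundedness upgrades the convergence to $L^2$. The parameters can be chosen to serve any finite set of functions $\phi$ at once, which proves the claim. ∎

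## 4. Accuracy of HMC and AD-HMC

### 4.1. A Fixed Number of Iterations

Let $s=1$, and let $F$ be the distribution function of $\ell(q)$. Let $\hat F_n$ be the empirical distribution function of $\ell(X_0),\dots,\ell(X_{n-1})$. Put

$$v_n(a)=\operatorname{Var}\hat F_n(F^{-1}(a)),\qquad e_n=\mathbb E\int(\hat F_n-F)^2\,dF=\int_0^1v_n(a)\,da .$$

Independent sampling gives $v_n(a)=a(1-a)/n$ and $e_n=1/(6n)$.

**Theorem 2.** *Assume A1 and A2, and let $n\ge1$.*

*(i) The infimum of $e_n$ over all HMC chains is $1/(6n^2)$, and finite Gaussian mixtures suffice to approach it. No random sequence with marginals $\mathfrak f$ has a smaller error.*

*(ii) For every symmetric momentum and every $T$,*

$$v_n(a)\ge\frac{a(1-a)|1-2a|}{n},\qquad e_n\ge\frac1{16n}.$$

*For $a=1/k$ with $k\ge2$ an integer, the first bound is asymptotically sharp: the infimum of $nv_n(a)$ over symmetric momenta tends to $a(1-a)(1-2a)$.*

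*(iii) The infimum of $e_n$ over all AD-HMC chains is $1/(6n)$.*

*Proof.* Let $\phi=\mathbf 1\{F(\ell(q))\le a\}-a$. For a chain with transition operator $\mathcal T$,

$$nv_n(a)=\langle\phi,G_n(\mathcal T)\phi\rangle,\qquad G_n(\lambda)=1+2\sum_{j=1}^{n-1}\Big(1-\frac jn\Big)\lambda^j .$$

So $v_n(a)$ is continuous under strong convergence of operators. By dominated convergence, so is $e_n$.

(i) The variable $n\hat F_n(F^{-1}(a))$ is an integer with mean $na$. Its variance is therefore at least $\{na\}(1-\{na\})$, where braces denote the fractional part. Integrating gives $e_n\ge1/(6n^2)$. Under $\mathcal K_{1/n}$ the quantiles form a randomly shifted regular grid. The count then takes only the values $\lfloor na\rfloor$ and $\lceil na\rceil$, so equality holds. Now apply Theorem 1.

(ii) Passing to the complementary event, we may assume $a\le1/2$. The operator $\mathcal T$ is self-adjoint. Let $\varrho$ be the spectral measure of $\phi/\|\phi\|$ on $[-1,1]$. Since $\langle\phi,\mathcal T\phi\rangle\ge-a^2$, the mean of $\varrho$ is at least $\lambda_0=-a/(1-a)$. We must show that $\int G_n\,d\varrho\ge1-2a$. We use

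$$G_n(\lambda)\ge1+2\Big(1-\frac1n\Big)\lambda\quad(|\lambda|\le1),\qquad G_n(\lambda)=\frac{1+\lambda}{1-\lambda}-\frac{2\lambda(1-\lambda^n)}{n(1-\lambda)^2}\quad(\lambda\neq1).\tag{7}$$

For $\lambda<0$, the inequality holds because the omitted terms alternate in sign and decrease in size.

If $a\le1/n$, the inequality in (7) gives $\int G_n\,d\varrho\ge1+2(1-1/n)\lambda_0\ge1-2a$.

If $a>1/n$, consider the tangent at $\lambda_0$ to the convex function $(1+\lambda)/(1-\lambda)$, namely

$$L(\lambda)=1-2a^2+2(1-a)^2\lambda .$$

The inequality in (7) gives $G_n\ge L$ on $[0,1]$, and the identity gives $G_n\ge L$ on $[-1,0]$. Hence $\int G_n\,d\varrho\ge L(\lambda_0)=1-2a$. The bound on $e_n$ follows from $\int_0^1a(1-a)|1-2a|\,da=1/16$.

For sharpness, take elementary operators $\mathcal T_{i,j}\to\mathcal K_{i/k}$ for $1\le i<k$. Their adjoints converge weakly to $\mathcal K_{-i/k}$. On functions of $\Theta$ this convergence is strong, because the limit preserves their norm. The operator

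$$\frac1{2(k-1)}\sum_{i=1}^{k-1}\big(\mathcal T_{i,j}+\mathcal T_{i,j}^\dagger\big)$$

comes from an even momentum: place each component far from its mirror image and from all the others. On functions of $\Theta$ it converges strongly to $\mathcal K_\nu$, with $\nu$ uniform on $\{1/k,\dots,(k-1)/k\}$. For $a=1/k$ we have $\mathcal K_\nu\phi=\lambda_0\phi$, and $G_n(\lambda_0)\to1-2a$.

(iii) The spectrum of $\mathcal T\mathcal T^\dagger$ lies in $[0,1]$, where $G_n\ge1$. So $e_n\ge1/(6n)$. By Theorem 1 there are HMC operators $\mathcal T_j\to\Pi$. Reflecting their momenta gives AD-HMC operators $\mathcal T_j^\dagger\mathcal T_j\to\Pi$, and their errors tend to $1/(6n)$. ∎

With the momenta that approach the optimum in (i), the backward motion of AD-HMC undoes the forward rotation and leaves $\ell(q)$ nearly frozen.

Theorem 1 also produces multidimensional lattice rules. The following applies, in particular, to every Gaussian target with $s=d$.

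**Corollary 1.** *Assume A1 and A2. For every $n\ge2$ there is a finite Gaussian mixture momentum for which HMC satisfies*

$$\mathbb E\sup_B\Big|\frac1n\sum_{j<n}\mathbf 1_B(X_j)-\mathbb P_{\mathfrak f}(B)\Big|\le C_s\frac{(\log n)^s}{n},$$

*where $B$ ranges over the sets $\{\ell_1\le t_1,\dots,\ell_s\le t_s\}$ and $C_s$ depends only on $s$.*

*Proof.* For every $n\ge2$ there is $z\in\mathbb Z^s$ such that the points $jz/n$, $0\le j<n$, have box discrepancy $O_s((\log n)^s/n)$ (Niederreiter, 1978). A shift modulo $1$ increases this by a factor of at most $2^s$. Let $\mathcal T\to\mathcal K_{z/n}$ as in Theorem 1. Then $(\Theta(X_j))_{j<n}$ converges in law to the uniformly shifted lattice. The supremum in the statement is a bounded function of these points, and it is continuous wherever no coordinate vanishes. Its expectation therefore converges. ∎

### 4.2. A Fixed Momentum Distribution

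Write $\sigma^2(\phi)=\limsup_n n^{-1}\operatorname{Var}\sum_{j<n}\phi(X_j)$. By Minkowski's inequality, $\sigma$ is subadditive. For a transition operator $\mathcal T$, put

$$\mathcal D_{\mathcal T}(u)=\mathbb E(u(X_1)-u(X_0))^2=2\langle u,(I-\mathcal T)u\rangle .$$

**Theorem 3.** *Assume A1 and A2. Given $\varepsilon>0$ and finitely many bounded observables $\phi$, there is an admissible momentum for which HMC with $T=1$ is ergodic and each of them satisfies*

$$\sigma^2(\phi)\le\mathbb E_{\mathfrak f}\operatorname{Var}(\phi\mid\ell_1,\dots,\ell_s)+\varepsilon .$$

*In particular, $\inf_{\mathfrak g}\sigma^2(\phi)=0$ for every bounded function of $\ell_1,\dots,\ell_s$. If $s=d$, this holds for every bounded observable.*

*Proof.* Centre the observables. Let $\mathcal K=\theta\mathcal K_\alpha+(1-\theta)\Pi$ with $0<\theta<1$, which belongs to $\mathcal C(\mathfrak f)$. For each $\phi$, the function $\psi=\sum_{j\ge0}\mathcal K^j\phi$ is bounded and solves $\psi-\mathcal K\psi=\phi$. Let $c_k$ be the Fourier coefficients of $\bar\phi$, and let $\mathsf P_\theta(x)=\sum_{j\in\mathbb Z}\theta^{|j|}e^{ijx}$ be the Poisson kernel. Then

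$$\|\psi\|^2-\|\mathcal K\psi\|^2=2\langle\phi,\psi\rangle-\|\phi\|^2=\mathbb E_{\mathfrak f}\operatorname{Var}(\phi\mid\Theta)+\sum_{k\ne0}|c_k|^2\,\mathsf P_\theta(2\pi k\cdot\alpha).\tag{8}$$

As $\theta\to1$, each term of the sum tends to zero for almost every $\alpha$. The part with $|k|>M$ is nonnegative and has integral $\sum_{|k|>M}|c_k|^2$ over $\alpha$. So the sum tends to zero in measure. Fix $\theta$ and $\alpha$ for which it is below $\varepsilon/2$ for all the given observables.

Let $\mathcal T_*$ be the operator of Lemma 5 below. For small $\delta>0$, choose an elementary $\mathcal T'$ with $\|(\mathcal T'-\mathcal K)\psi\|_{L^4}\le\delta$ for each $\psi$. This is possible because $\psi$ is bounded. By Lemma 2,

$$\mathcal T=(1-\delta)\mathcal T'+\delta\mathcal T_*$$

is an HMC operator. It satisfies $\mathcal D_{\mathcal T}\ge\delta\mathcal D_{\mathcal T_*}$, so it is ergodic by Lemma 5. Write

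$$\phi=(\psi-\mathcal T\psi)+r,\qquad r=(\mathcal T-\mathcal K)\psi .$$

Then $r$ is centred and $\|r\|_{L^4}\le C\delta$. Here and below, constants do not depend on $\delta$.

Sums of $\psi-\mathcal T\psi$ along the chain are martingales up to a bounded term. Hence

$$\sigma^2(\psi-\mathcal T\psi)=\|\psi\|^2-\|\mathcal T\psi\|^2,$$

which differs from (8) by $O(\delta)$.

For $r$ we use a resolvent estimate in the manner of Kipnis and Varadhan (1986). Let $n\ge2$, $\rho=1-1/n$ and $u=(I-\rho\mathcal T)^{-1}r$. By Hölder's inequality and Lemma 5,

$$\frac\delta4\mathcal D_{\mathcal T_*}(u)\le(1-\rho)\|u\|^2+\frac\rho2\mathcal D_{\mathcal T}(u)=\langle r,u\rangle\le C\delta\sqrt{\mathcal D_{\mathcal T_*}(u)} .$$

Therefore $\langle r,u\rangle\le C\delta$.

For $|x|\le\pi$, the Fejér kernel of order $n$ is at most $\min(n,\pi^2/(nx^2))$, which is at most $C\,\mathsf P_\rho(x)$. Integrating against the spectral measure of the stationary sequence $r(X_j)$ gives

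$$\frac1n\operatorname{Var}\sum_{j<n}r(X_j)\le C\big(2\langle r,u\rangle-\|r\|^2\big)\le C\delta .$$

So $\sigma(r)\le C\sqrt\delta$, and a small enough $\delta$ proves the theorem. ∎

It remains to construct $\mathcal T_*$. The argument passes through a weak Poincaré inequality; see Andrieu et al. (2026) for such inequalities for Markov chains.

**Lemma 5.** *Under A1 and A2, there are a countable convex combination $\mathcal T_*$ of elementary operators and a constant $C$ such that*

$$\|u-\mathbb E_{\mathfrak f}u\|_{L^{4/3}}\le C\sqrt{\mathcal D_{\mathcal T_*}(u)}\qquad(u\in L^2).$$

*Proof.* Take $V=1/(1-|p|^2)$ on the unit ball, so that $\nabla^2V$ is positive definite. Along each orbit, the times at which $B=\partial Q_t/\partial p$ is singular are isolated. We recall the classical reason. With $D=\partial P_t/\partial p$, the matrix $B^\top D$ is symmetric, and $D$ maps $\ker B$ isomorphically onto $(\operatorname{ran}B)^\perp$. For $0\ne k\in\ker B$,

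$$\langle Dk,\dot Bk\rangle=\langle Dk,\nabla^2V\,Dk\rangle>0.$$

So each zero of $\det B$ has finite order, equal to $\dim\ker B$.

By Fubini's theorem, there is $T>0$ at which $B$ is invertible almost everywhere. The corresponding elementary operator $\mathcal G$ then has a kernel in $L^1(\mathfrak f\otimes\mathfrak f)$. Approximating this kernel by kernels of finite rank shows that $\mathcal G$ maps the unit ball of $L^\infty$ to a relatively compact subset of $L^1$. That subset is uniformly bounded, so it is also relatively compact in $L^2$.

Strong convergence of contractions is uniform on compact sets, and $\Pi\in\mathcal C(\mathfrak f)$. Hence there are elementary $\mathcal T_j$ with $\|\mathcal T_j\mathcal G\psi\|\le2^{-j}\|\psi\|_\infty$ for all bounded centred $\psi$. Put

$$\mathcal T_*=\frac12\mathcal G+\sum_{j\ge1}\frac{\mathcal T_j}{2j(j+1)},\qquad\mathcal D=\mathcal D_{\mathcal T_*}.$$

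Jensen's inequality gives $\|\psi-\mathcal T\psi\|^2\le\mathcal D_{\mathcal T}(\psi)$ for any transition operator. So for every $j\ge1$,

$$\|\psi\|\le\|\psi-\mathcal T_j\psi\|+\|\psi-\mathcal G\psi\|+\|\mathcal T_j\mathcal G\psi\|\le4j\sqrt{\mathcal D(\psi)}+2^{-j}\|\psi\|_\infty.\tag{9}$$

Let $u$ have median zero. Take $t>0$ with $m=\mathbb P_{\mathfrak f}(u\ge t)>0$, and let $\psi$ be $\min(u_+,t)$ minus its mean. Then

$$\|\psi\|^2\ge t^2m/2,\qquad\|\psi\|_\infty\le t,\qquad\mathcal D(\psi)\le\mathcal D(u).$$

Use (9) with the least $j$ such that $2^{-j}\le\sqrt m/4$. This gives $t\sqrt m\le C\log(2/m)\sqrt{\mathcal D(u)}$, and hence $t\,m^{2/3}\le C\sqrt{\mathcal D(u)}$. The same holds for $-u$, so

$$\mathbb P_{\mathfrak f}(|u|\ge t)\le C\big(\sqrt{\mathcal D(u)}/t\big)^{3/2}.$$

Since $4/3<3/2$, integrating this tail bound proves the lemma. ∎

### 4.3. Necessity of a Widely Spread Kinetic Energy

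In our construction the value of $V(p)$ is spread over a long interval. This feature cannot be avoided.

**Proposition 3.** *Assume A1 and A2 with $s=d$, and let $\alpha\ne0$. If $\mathcal T_{\mathfrak g_j,T_j}\to\mathcal K_\alpha$ strongly, then $\operatorname{Var}_{\mathfrak g_j}V_j\to\infty$.*

*Proof.* Let $S$ be the map defined by $\Theta\circ S=\Theta+\alpha$, and put $\Delta=U-U\circ S$. In the coordinates $\Theta$, the function $U$ is a sum of functions on the circle, each unbounded only near $0$. So $\Delta$ is not almost surely zero, and $\mathbb E e^{i\xi\Delta}\ne1$ for all small $\xi\ne0$.

Strong convergence gives $Q_{T_j}-S(q)\to0$ in probability. By conservation of energy,

$$V_j(P_{T_j})-V_j(p)-\Delta(q)\to0\quad\text{in probability}.$$

The variables $V_j(P_{T_j})$ and $V_j(p)$ have the same characteristic function $\chi_j$, and $p$ is independent of $q$. Thus $\chi_j(\xi)(1-\mathbb Ee^{i\xi\Delta})\to0$, so $\chi_j(\xi)\to0$ for all small $\xi\ne0$. The claim follows from $|\chi_j(\xi)|\ge1-\xi^2\operatorname{Var}(V_j)/2$. ∎

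Every log-concave density on $\mathbb R^d$ satisfies $\operatorname{Var}V\le d$ (see Fradelizi et al., 2016). So log-concave momenta cannot approximate these rotations.

## 5. Conclusions

Asymmetry of the momentum changes the order of accuracy that HMC can attain. For a marginal distribution function, the best effective sample size is $n^2$ with asymmetrical momenta and at most $8n/3$ with symmetric ones. Alternating the direction removes the whole gain over independent sampling.

Three questions remain open. For targets that are not linear images of products, we have not shown that every observable can be given vanishing variance, only those depending on the chosen linear forms. We have not determined the best constant in the bound $e_n\ge1/(16n)$. Finally, it is unknown how much of the gain persists when cost is measured in gradient evaluations.
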